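\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\signum}{sign}
\newcommand \bA{\mathbf{A}}
\newcommand \bD{\mathbf{D}}
\newcommand \bR{\mathbf{R}}
\newcommand \bX{\mathbf{X}}
\newcommand \bS{\mathbf{S}}
\newcommand \ba{\mathbf{a}}
\newcommand \bb{\mathbf{b}}
\newcommand \bd{\mathbf{d}}
\newcommand \be{\mathbf{e}}
\newcommand \bmm{\mathbf{m}}
\newcommand \bp{\mathbf{p}}
\newcommand \bs{\mathbf{s}}
\newcommand \bu{\mathbf{u}}
\newcommand \bv{\mathbf{v}}
\newcommand \bx{\mathbf{x}}
\newcommand \by{\mathbf{y}}
\newcommand \bz{\mathbf{z}}
\newcommand \blam{\boldsymbol{\lambda}}
\newcommand \ob{\overline{b}}
\newcommand \ox{\overline{x}}
\newcommand \E{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

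\begin{document}
\title{A Nearly Tight Capacity Law for Real-Time Storage Coordination under Linear Grid Constraints and Worst-Case Nonstationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov optimization coordinates energy storage units without forecasts, at a cost gap inversely proportional to their capacity. For the voltage-constrained storage game, this guarantee was established under the rule that all units charge or discharge together. This work finds how much storage such a guarantee takes under any fixed linear grid model. Units are ideal, costs are convex and Lipschitz, idling is always feasible, and data may be nonstationary. The answer is set by the elementary trades of the network, which are the charging patterns that disturb a minimal set of constraints. Let $Z_n$ be the total power these trades draw from unit $n$. A solver with one virtual queue per trade is feasible for all data, and it loses at most $\epsilon$ per unit of priced throughput against every schedule that is energy-neutral over frames of $H$ slots. It starts half full and needs capacity $HZ_n/\epsilon$ times the logarithm of a condition number. Conversely, if the data can remove the headroom of each grid and power constraint on either side, every causal scheme needs capacity $(1/\epsilon-1)HZ_n$. In that setting, on radial feeders with one substation line and $N$ small identical units, the capacity per unit is nearly linear in $N$ under line limits and exponential on average under voltage limits. A common charging direction makes it independent of $N$. A last example has fixed power limits and a positive voltage margin, and shows that the capacity needed grows like the reciprocal of the margin until it becomes exponential.
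\end{abstract}

\section{Introduction}\label{sec:intro}
Customer-owned energy storage systems (ESS) earn revenue from arbitrage and frequency regulation, but they share a grid whose voltage and line limits must hold at all times. Charging decisions have to be made before future loads and prices are known. It is therefore important to know how large the batteries must be for a real-time scheme to perform well, and how the answer depends on the grid.

Lyapunov optimization is a standard way to design such schemes~\cite{Neelybook}. For one battery, a quadratic Lyapunov function keeps the state of charge (SoC) within limits and attains a gap inversely proportional to the capacity~\cite{Urg11}. The method needs no statistics, and it can compete with lookahead policies on arbitrary sample paths~\cite{Neely10}. Its extensions to networks with hard buffer limits use special structure. Nodal imbalances are priced in the cost in~\cite{Qin16}, and the processing networks of~\cite{Huang11} are acyclic. In~\cite{Kanoria24}, resources move between pairs of queues, and the bounds depend on the connectivity of the demand. Recent studies of storage control and trading pursue regret guarantees, without addressing grid constraints of the kind considered here~\cite{Asgari26}, \cite{Anun26}.

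Gupta, Kekatos, and Saad brought the method to competing users on a radial feeder~\cite{GKS}. They showed that the resulting game has a potential, and approached its generalized Nash equilibrium (GNE) with a Lyapunov function that has one weight per user. Their proof uses the fact that any single unit can stop without causing a voltage violation. This holds because a regulation signal makes all units move in the same direction. Without that rule, one unit may be able to charge only while another discharges. Remarks~3 and~4 of~\cite{GKS} leave the performance under further network constraints and free charging directions open.

This work treats all fixed linear grid models, for ideal units, convex Lipschitz costs, and data under which idling is feasible. Section~\ref{sec:model} gives the model, and Section~\ref{sec:game} states a Lyapunov-type guarantee for possibly nonstationary data. The first contribution is a solver that keeps one virtual queue per \emph{elementary trade} of the network (Section~\ref{sec:lyapunov}). Started from half charge, it retains hard feasibility and a gap inversely proportional to the capacity. It needs no common direction, no radiality, and no strict feasibility margin. The second contribution is a converse for all causal schemes, whatever their memory or computing power (Section~\ref{sec:analysis}). When the data can remove the headroom of every constraint on either side, the two bounds agree up to a logarithmic factor \emph{for every network and every unit}. The third contribution evaluates this law on radial feeders, where the required capacity ranges from constant to exponential in the number of units (Section~\ref{sec:feeders}). Section~\ref{sec:conclusions} concludes the work.

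Several ingredients come from earlier work. Elementary vectors and conformal decompositions are taken from Rockafellar~\cite{Rock69}, and exponential queue potentials go back at least to~\cite{AL94}. The geometric part of the converse follows B\'ar\'any, who related vector balancing games to the zonotope generated by their moves~\cite{Barany79}. The linear growth under line limits parallels the lower bound for the carpool problem~\cite{Ajtai98}. The last example adapts the adversary of balancing games, who offers moves tangent to a level set~\cite{Spencer77}. The new steps are to identify the elementary trades as the moves that matter, to force them through one-sided constraints on a controller that may always idle, and to design a solver that matches the resulting bound.

Boldface lower- and upper-case letters stand for vectors and matrices, except for the capacity vector $\bS$. Vector $\be_n$ is the $n$-th canonical vector. The positive and negative parts of $z$ are $[z]_+$ and $[z]_-$, both nonnegative. Table~\ref{tbl:nomenclature} lists the main symbols.

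\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Nomenclature}\label{tbl:nomenclature}
\centering
\begin{tabular}{|l|l|}
\hline\hline \textbf{Symbol} & \textbf{Meaning}\\
\hline\hline $s_n^t\in[0,S_n]$ & SoC and capacity of unit $n$\\
\hline $b_n^t$, $\ob_n$ & charge and power rating of unit $n$\\
\hline $\bA$, $\mathcal{B}^t$ & constraint matrix and feasible set\\
\hline $f^t$, $g_n$ & cost and marginal price bounds\\
\hline $\epsilon$, $H$ & relative loss and frame length\\
\hline $\bd_j$, $w_j$, $x_j^t$ & elementary trade, its weight and its queue\\
\hline $Z_n$ & power drawn from unit $n$ by all trades\\
\hline $\kappa$ & condition number of the trades\\
\hline\hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}
Consider $N$ ideal storage units operated over slots $t=0,1,\ldots$. Their SoCs and charges obey
\begin{equation}\label{eq:batt}
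\bs^{t+1}=\bs^t+\bb^t,\qquad \mathbf{0}\le \bs^t\le \bS .
\end{equation}
On a radial feeder with loads $(\boldsymbol{\ell}^t,\mathbf{q}^t)$, the linear distribution flow model~\cite{BW89} yields the voltage limits
\begin{equation}\label{eq:volt}
\alpha\mathbf{1}\le -\bR(\boldsymbol{\ell}^t+\bb^t)-\bX\mathbf{q}^t\le\beta\mathbf{1}.
\end{equation}
Matrices $\bR$ and $\bX$ are the inverses of weighted Laplacians grounded at the substation, and their entries are nonnegative. A line limit confines the total active demand downstream of the line to a band. These limits, the power ratings, and the constraints of any linearized meshed or multiphase model take the form
\begin{equation}\label{eq:net}
\bb^t\in\mathcal{B}^t:=\{\bb:\underline{\bu}^t\le\bA\bb\le\overline{\bu}^t\}.
\end{equation}
Buses without storage add rows to $\bA$ but no columns. The rows are denoted by $\ba_i^\top$.

A cost $f^t(\bb^t)$ is incurred at slot $t$. The \emph{data} of the slot are $\xi^t:=(\underline{\bu}^t,\overline{\bu}^t,f^t)$, and they satisfy two assumptions.

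\textit{(A1)} Matrix $\bA$ is fixed and contains the power rows $\be_n^\top/\ob_n$ for all $n$. Moreover, $-\mathbf{1}\le\underline{\bu}^t\le\mathbf{0}\le\overline{\bu}^t\le\mathbf{1}$.

\textit{(A2)} Over the box $|b_n|\le\ob_n$, the cost $f^t$ is convex, vanishes at $\mathbf{0}$, and is $1$-Lipschitz in the norm
\begin{equation*}
\|\bb\|:=\sum_{n=1}^N g_n|b_n|,\qquad g_n>0.
\end{equation*}

Assumption (A1) says that idling is feasible, as also assumed in~\cite{GKS}. Its outer bounds are obtained by dividing each grid constraint by the width of its band. Assumption (A2) bounds the marginal price seen by unit $n$ by $g_n$.

A \emph{real-time scheme} selects $\bs^0$ and then chooses each $\bb^t$ from $\xi^0,\ldots,\xi^t$, possibly at random. It must satisfy \eqref{eq:batt} and \eqref{eq:net} for every data sequence that can occur.

A converse also needs to know which data can occur. A set $\mathcal{M}$ of rows is called \emph{movable} if the following data can occur at every slot. Each row in $\mathcal{M}$ has the interval $[0,1]$ or $[-1,0]$, in any combination. Every other row has the interval $[-1,1]$. The cost is any linear function obeying (A2).

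For a grid row, these two intervals mean that the loads alone bring the constraint to one of its limits. The voltage rows in \eqref{eq:volt} can all be set this way by the reactive loads, since $\bX$ is invertible. For a power row, they mean that the unit may only charge or only discharge in that slot, with the direction allowed to differ across users.

\section{The Game and the Performance Guarantee}\label{sec:game}
In the game of~\cite{GKS}, user $n$ has net demand $p_n^t=\ell_n^t+b_n^t$ and pays
\begin{equation}\label{eq:cost}
f_n^t(\bb^t)=(c_0^t+c_p^t\mathbf{1}^\top\bp^t)p_n^t-r^tc_r^tb_n^t
\end{equation}
where $r^t\in\{\pm1\}$ is the regulation signal. A unilateral change in $b_n^t$ changes \eqref{eq:cost} by the same amount as the potential
\begin{equation}\label{eq:pot}
c_0^t\mathbf{1}^\top\bp^t+\tfrac{c_p^t}{2}(\bp^t)^\top(\mathbf{I}+\mathbf{1}\mathbf{1}^\top)\bp^t-r^tc_r^t\mathbf{1}^\top\bb^t .
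\end{equation}
A feasible sequence that minimizes the time average of \eqref{eq:pot} is thus a GNE~\cite[Prop.~1]{GKS}. With bounded prices and loads and $c_p^t\ge0$, the potential satisfies (A2) once its idle value is subtracted.

Drift arguments compare a scheme with schedules that are energy-neutral on average. Split time into consecutive frames of $H$ slots. A \emph{benchmark} is a sequence $\grave{\bb}^t\in\mathcal{B}^t$, which may depend on future data, such that for every frame $\mathcal{T}$
\begin{equation}\label{eq:bench}
\E\Big[\sum_{t\in\mathcal{T}}\grave{\bb}^t\,\Big|\,\text{data preceding }\mathcal{T}\Big]=\mathbf{0}.
\end{equation}
For $H=1$ and independent and identically distributed (iid) data, this covers the stationary policies used in~\cite{Urg11} and~\cite{GKS}. For a deterministic data sequence, it covers every clairvoyant schedule that restores its SoC at the end of each frame.

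\begin{definition}\label{def:eff}
A real-time scheme is $(\epsilon,H)$-efficient if, for every data process and every benchmark,
\begin{equation}\label{eq:eff}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[f^t(\bb^t)-f^t(\grave{\bb}^t)-\epsilon\|\grave{\bb}^t\|\big]\le0 .
\end{equation}
\end{definition}

The loss is measured against the throughput of the benchmark, valued at the prices $g_n$. The question is which capacities $\bS$ admit an $(\epsilon,H)$-efficient scheme.

\section{A Real-Time Solver}\label{sec:lyapunov}
A nonzero vector of a subspace is \emph{elementary} if its support is minimal. Up to scaling, there are finitely many such vectors. The following classical result will be used twice~\cite{Rock69}: every vector of a subspace is a sum of elementary vectors that \emph{conform} to it. Conforming means that each nonzero entry of a summand has the sign of the corresponding entry of the sum.

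Call $\bd$ an \emph{elementary trade} if $\bA\bd$ is elementary in the range of $\bA$. Equivalently, $\bd\ne\mathbf{0}$ and the rows of $\bA$ that vanish on $\bd$ have rank $N-1$. Normalize so that $\|\bA\bd\|_\infty=1$, keep one trade from each pair $\pm\bd$, and collect them in $\bD:=[\bd_1~\cdots~\bd_J]$. Define
\begin{equation}\label{eq:Z}
w_j:=\|\bd_j\|,\qquad Z_n:=\sum_{j=1}^J|d_{j,n}| .
\end{equation}

\begin{lemma}\label{le:dec}
Under (A1), every $\bb\in\mathcal{B}^t$ can be written as $\bD\bz$ with $\|\bz\|_\infty\le1$ and $\sum_jw_j|z_j|=\|\bb\|$. Moreover, $\bD\bz$ remains in $\mathcal{B}^t$ if any entries of $\bz$ are set to zero.
\end{lemma}

\begin{IEEEproof}
Decompose $\bA\bb$ conformally and collect parallel terms. For each row $i$, the nonzero numbers among $z_j\ba_i^\top\bd_j$ have the sign of their sum $\ba_i^\top\bb$. Every partial sum thus lies between $0$ and $\ba_i^\top\bb$, which proves the last claim. A row with $|\ba_i^\top\bd_j|=1$ gives $|z_j|\le1$, and the power rows give the identity for the norm.
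\end{IEEEproof}

A single unit cannot always stop, but by Lemma~\ref{le:dec} a single trade can. This suggests giving each trade its own share of the batteries. These shares cannot be managed separately, because trades may be linearly dependent. A benchmark can keep executing several trades in one direction while its SoC stays bounded.

Call an elementary vector $\bmm$ of the null space of $\bD$ a \emph{cycle}, and define the condition number
\begin{equation}\label{eq:kappa}
\kappa:=\max_{\text{cycles }\bmm}\ \max_{j:\,m_j\ne0}\ \frac{\sum_iw_i|m_i|}{w_j|m_j|}
\end{equation}
with $\kappa:=1$ if there are no cycles. For rational $\bA$ and $\{g_n\}$, Cramer's rule bounds $\ln\kappa$ by a polynomial in their encoding length.

Given $\epsilon\in(0,1]$, set
\begin{equation*}
k:=18H/\epsilon,\qquad \ox:=k\ln(6\kappa).
\end{equation*}
The solver keeps virtual queues $\bx^t\in\mathbb{R}^J$ with $\bx^0=\mathbf{0}$, and uses the Lyapunov function
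\begin{equation*}
L(\bx):=k\sum_{j=1}^Jw_j\cosh(x_j/k).
\end{equation*}
At slot $t$, it solves the convex problem
\begin{align}\label{eq:realtime}
\hat{\by}^t:=\arg\min_{\by}~&f^t(\bD\by)+L(\bx^t+\by)\\
\text{s.to}~&\bD\by\in\mathcal{B}^t,\ \|\by\|_\infty\le2,\ \|\bx^t+\by\|_\infty\le\ox .\nonumber
\end{align}
It then applies $\hat{\bb}^t:=\bD\hat{\by}^t$ and updates $\bx^{t+1}:=\bx^t+\hat{\by}^t$. A component of $\hat{\by}^t$ along a cycle moves no energy and only rebalances the queues.

\section{Analysis of the Solver and a Converse}\label{sec:analysis}
The solver is analyzed first. All remaining proofs are given in the appendix.

\begin{theorem}\label{th:upper}
Let (A1)--(A2) hold, $\epsilon\in(0,1]$, $\bs^0=\bS/2$, and
\begin{equation}\label{eq:upper}
S_n\ge36\ln(6\kappa)\,\frac{H}{\epsilon}\,Z_n\quad\text{for all }n.
\end{equation}
Then the decisions of \eqref{eq:realtime} satisfy \eqref{eq:batt} and \eqref{eq:net} for all data. For every data process, every benchmark, and every multiple $T$ of $H$,
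\begin{equation}\label{eq:finite}
\sum_{t=0}^{T-1}\E[f^t(\hat{\bb}^t)]\le\sum_{t=0}^{T-1}\E\big[f^t(\grave{\bb}^t)+\epsilon\|\grave{\bb}^t\|\big].
\end{equation}
The same holds for any other matrix $\bD$ with nonzero columns that satisfies the conclusion of Lemma~\ref{le:dec}, with $Z_n$ and $\kappa$ computed from it.
\end{theorem}

Theorem~\ref{th:upper} supplies the guarantee left open in Remarks~3 and~4 of~\cite{GKS}, although with a different solver.

\begin{corollary}\label{co:game}
In Theorem~\ref{th:upper}, let $H=1$, let the data be iid, and set $K:=\epsilon\sum_ng_n\ob_n$. Every sequence $\{\breve{\bb}^t\}$ satisfying \eqref{eq:batt} and \eqref{eq:net}, causal or not, obeys
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\big[f^t(\hat{\bb}^t)-f^t(\breve{\bb}^t)\big]\le K .
\end{equation*}
In the game \eqref{eq:cost}, no user can therefore lower its average cost by more than $K$ through a feasible change of its own sequence.
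\end{corollary}

Reserving a share of the batteries for every trade may look wasteful, since few trades are in use at a time. The next result shows that it is necessary. For a set of rows $\mathcal{M}$, let $\mathcal{J}_{\mathcal{M}}$ index the trades whose vanishing rows within $\mathcal{M}$ already have rank $N-1$.

\begin{theorem}\label{th:lower}
Let $\mathcal{M}$ be movable and $\epsilon\in(0,1)$. Every $(\epsilon,H)$-efficient scheme, randomized or not, has
\begin{equation}\label{eq:lower}
S_n\ge\Big(\frac1\epsilon-1\Big)H\sum_{j\in\mathcal{J}_{\mathcal{M}}}|d_{j,n}|\quad\text{for all }n.
\end{equation}
This holds even if \eqref{eq:eff} is required only for data made of a finite deterministic prefix followed by iid frames.
\end{theorem}

If all rows are movable, the sum in \eqref{eq:lower} equals $Z_n$. The capacity law follows.

\begin{corollary}\label{co:law}
Under (A1)--(A2), let all rows be movable and $\epsilon\le1/2$. An $(\epsilon,H)$-efficient scheme exists only if $S_n\ge HZ_n/(2\epsilon)$ for all $n$. It does exist if $S_n\ge36\ln(6\kappa)HZ_n/\epsilon$ for all $n$.
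\end{corollary}

\begin{remark}\label{re:prefix}
The requirement in Theorem~\ref{th:lower} is one that Lyapunov schemes ordinarily meet, since their gap bounds hold from every state they can reach. The benchmark is not demanding either. Consider a controller that is told which trade the iid part will reward. It can idle during the prefix and then meet \eqref{eq:eff} against the benchmark of the proof with capacities $\lceil1/\epsilon\rceil H|d_{j,n}|$. The sum over $j$ is the price of not knowing the next regime. Theorem~\ref{th:lower} does not apply to schemes that need to work only when the data are iid from the first slot.
\end{remark}

\begin{remark}\label{re:abs}
The proof treats each trade separately. If a scheme guarantees an absolute gap $K$ per slot in place of $\epsilon\|\grave{\bb}^t\|$, the same proof gives $S_n\ge H\sum_{j\in\mathcal{J}_{\mathcal{M}}}[w_j/K-1]_+|d_{j,n}|$.
\end{remark}

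\section{Application to Radial Feeders}\label{sec:feeders}
The law separates three operating regimes on the same feeder.

\begin{theorem}\label{th:feeders}
Consider any radial feeder with positive line resistances, one line leaving the substation, and a unit at each of its $N\ge2$ other buses. Let (A1)--(A2) hold and $\epsilon\le1/2$.
\begin{enumerate}[(a)]
\item Suppose all units must follow a common direction at each slot. Under voltage and line limits, the capacities $S_n=65H\ob_n/\epsilon$ admit an $(\epsilon,H)$-efficient scheme.
\item Suppose $\bA$ consists of the power and line rows, all movable. Let the units share the same $\ob$ and $g$, and let every line band have width at least $\ob$. Then $J=N(N+1)/2$, $Z_n=N\ob$, and $\kappa\le2(N+1)$. Hence $S_n\ge HN\ob/(2\epsilon)$ is necessary, and $S_n=O(HN\ob\ln N/\epsilon)$ is sufficient.
\item Suppose $\bA$ consists of the power and voltage rows, all movable, and $\bR\overline{\bb}\le(\beta-\alpha)\mathbf{1}$. Then every $(\epsilon,H)$-efficient scheme has
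\begin{equation*}
\sum_{n=1}^N\frac{S_n}{\ob_n}\ge\frac{H}{2\epsilon}\,2^{N/5}.
\end{equation*}
\end{enumerate}
\end{theorem}

Claim (a) recovers the order obtained in~\cite{GKS} and extends it to line limits. Claim (c) shows how much the common direction is worth, on every such feeder and for all resistances.

Claim (c) uses user-specific prices and directions, both voltage limits, and zero headroom. The next example shows that exponential growth can occur without these features.

The substation feeds a hub, and the hub feeds $m$ laterals. Each lateral has a middle bus and an end bus. All lines have the same impedance, scaled so that $\bR$ counts shared lines. The end buses host units of rating $1$, the hub hosts a unit of rating $m+1$, and the middle buses host none. Power limits are fixed, and charging directions are free.

The voltage band has width $4m+6$. At each slot, the loads place one bus of each lateral at distance $\eta\in[0,1]$ above the lower limit, and all other buses at mid-band. Prices follow \eqref{eq:cost} with constant $c_0^t$, $c_p^t=0$, $c_r^t=1$, and $r^t=(-1)^t$. Up to bounded terms, storage then earns the regulation revenue $\sum_tr^t\mathbf{1}^\top\bb^t$.

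\begin{theorem}\label{th:margin}
On this feeder, let $\delta\in(0,1)$ and suppose that
\begin{equation}\label{eq:margin}
\mathbf{1}^\top\bS\le\frac{\delta^3}{8(\eta+2^{-m})} .
\end{equation}
For every real-time scheme, there is a deterministic load sequence on which its long-run expected revenue is at most $3\delta$ per slot. On the same sequence, a controller that sees one slot ahead earns at least $1-2\delta$ per slot with total capacity $2m+1$.
\end{theorem}

Thus the storage needed to make up for one slot of foresight grows at least like $1/\eta$ until it reaches order $2^m$.

\section{Conclusions}\label{sec:conclusions}
A Lyapunov scheme with one queue per elementary trade is feasible and has a gap inversely proportional to the capacity on every fixed linear grid model in which idling is feasible. When all constraints are movable, no causal scheme can reduce its capacities by more than a logarithmic factor. On radial feeders, this law explains why a common charging direction is so effective.

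Several questions remain open. The factor $\ln(6\kappa)$ has not been shown to be necessary, and the two bounds may be far apart when some rows are not movable. The converses are worst-case statements, so limits on the load patterns may reduce the requirement. Problem \eqref{eq:realtime} has $J$ variables, which is quadratic in $N$ under line limits but exponential under voltage limits. Lossy units and exact power flow models are not covered.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{th:upper}]
Problem \eqref{eq:realtime} is always feasible, since $\by=\mathbf{0}$ meets its constraints. Moreover, $\bs^t=\bS/2+\bD\bx^t$, and the $n$-th entry of $\bD\bx^t$ has magnitude at most $\ox Z_n\le S_n/2$. This proves feasibility.

Fix a frame and condition on the data preceding it. Let $\bx$ be the queue vector at its start. Reversing the signs of $\bd_j$ and of its queue changes nothing, so assume $\bx\ge\mathbf{0}$. Set $\pi_j:=\sinh(x_j/k)$ and $\rho:=\epsilon/8$.

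\textbf{Step 1: Drift bound.} For a slot $t$ of the frame and $\|\by\|_\infty\le2$, it holds that
\begin{equation}\label{eq:move}
|x_j^t+y_j-x_j|\le2H=k\epsilon/9 .
\end{equation}
Use $|\sinh(a+h)-\sinh a|\le(e^{|h|}-1)\cosh a$, along with $\cosh(x_j/k)\le1+\pi_j$ and $e^{\epsilon/9}-1\le\rho$. The mean value theorem then gives
\begin{equation}\label{eq:drift}
L(\bx^t+\by)-L(\bx^t)\le\sum_jw_j\psi_j(y_j)
\end{equation}
where $\psi_j(y):=\pi_jy+\rho(1+\pi_j)|y|$ is subadditive.

\textbf{Step 2: Cycles of the benchmark.} Write $\grave{\bb}^t=\bD\bz^t$ as in Lemma~\ref{le:dec}. Let $z_j^\pm$ be the conditional expectation of the frame average of $[z_j^t]_\pm$, and set $\bar{\bmm}:=\bz^+-\bz^-$. Then $\|\bar{\bmm}\|_\infty\le1$, and \eqref{eq:bench} gives $\bD\bar{\bmm}=\mathbf{0}$.

Decompose $\bar{\bmm}$ into conforming cycles. For each cycle $\bmm$ in this decomposition, define
\begin{gather*}
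W:=\sum_jw_j|m_j|,\qquad P^\pm:=\sum_jw_j\pi_j[m_j]_\pm,\\
Q:=\sum_jw_j\min\{1,\pi_j\}[m_j]_+\le\min\{W,P^+\}.
\end{gather*}
Call the cycle \emph{active} if $(1-\rho)P^-<Q$. An active cycle has $P^-<8W/7$, so \eqref{eq:kappa} implies
\begin{equation}\label{eq:active}
\pi_j<2\kappa\quad\text{whenever }m_j<0 .
\end{equation}
Let $\bmm'$ be the sum of the active cycles. By conformity, $\|\bmm'\|_\infty\le1$.

\textbf{Step 3: A feasible candidate.} Form $\check{\bz}^t$ from $\bz^t$ by zeroing the entries with $z_j^t>0$ and $\pi_j\ge1$. Set $\by:=\check{\bz}^t-\bmm'$. Then $\|\by\|_\infty\le2$, and $\bD\by=\bD\check{\bz}^t\in\mathcal{B}^t$ by Lemma~\ref{le:dec}.

By \eqref{eq:move}, $x_j^t+y_j\ge-2H\ge-\ox$. The upper limit also follows from \eqref{eq:move} if $x_j\le\ox-2H$. Otherwise, $x_j>k\ln(5\kappa)$ because $k\ln(6/5)>2H$, and so $\pi_j\ge2\kappa$. Then $\check z_j^t\le0$ by construction and $m_j'\ge0$ by \eqref{eq:active}. Hence $x_j^t+y_j\le x_j^t\le\ox$. The candidate $\by$ is therefore feasible for \eqref{eq:realtime}.

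\textbf{Step 4: Cost of the candidate.} By (A2), zeroing entry $j$ raises the cost by at most $w_jz_j^t$. The optimality of $\hat{\by}^t$ and \eqref{eq:drift} yield
\begin{align}
&f^t(\hat{\bb}^t)-f^t(\grave{\bb}^t)+L(\bx^{t+1})-L(\bx^t)\nonumber\\
&\quad\le\sum_jw_j\Big\{\big(\min\{1,\pi_j\}+2\rho\big)[z_j^t]_+\nonumber\\
&\qquad\quad+\big(\rho-(1-\rho)\pi_j\big)[z_j^t]_-+\psi_j(-m_j')\Big\}.\label{eq:slot}
\end{align}
Average over the frame and take the conditional expectation. This replaces $[z_j^t]_\pm$ by $z_j^\pm=o_j+[\bar m_j]_\pm$, where $o_j:=\min\{z_j^+,z_j^-\}$. The right-hand side then splits into three kinds of terms.

First, each $o_j$ contributes at most $4\rho w_jo_j$, because $\min\{1,\pi_j\}-(1-\rho)\pi_j\le\rho$.

Second, an inactive cycle contributes at most
\begin{equation*}
Q-(1-\rho)P^-+2\rho W\le2\rho W .
\end{equation*}

Third, an active cycle contributes the same left-hand side plus
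\begin{equation*}
\sum_jw_j\psi_j(-m_j)=-(1-\rho)P^++(1+\rho)P^-+\rho W .
\end{equation*}
Since $P^+\ge Q$, its total is at most
\begin{equation*}
\rho Q+2\rho P^-+3\rho W\le7\rho W .
\end{equation*}

By conformity, all terms add up to at most
\begin{equation*}
\epsilon\sum_jw_j(2o_j+|\bar m_j|)=\epsilon\sum_jw_j(z_j^++z_j^-).
\end{equation*}
By Lemma~\ref{le:dec}, this is $\epsilon$ times the conditional expectation of the frame average of $\|\grave{\bb}^t\|$. Summing over frames, the Lyapunov terms telescope to $\E[L(\bx^T)]-L(\mathbf{0})\ge0$, and \eqref{eq:finite} follows. Matrix $\bD$ entered only through the conclusion of Lemma~\ref{le:dec}, which proves the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:game}]
Define the stationary policy
\begin{equation*}
\bb_T(\xi):=\frac1T\sum_{t=0}^{T-1}\E[\breve{\bb}^t\,|\,\xi^t=\xi].
\end{equation*}
It satisfies \eqref{eq:net}, and its mean is $O(1/T)$ by \eqref{eq:batt}. By Jensen's inequality, its expected cost is at most the average expected cost of $\{\breve{\bb}^t\}$ over $T$ slots.

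Choose a subsequence along which the latter average tends to its lower limit and $\bb_T$ converges weakly in $L^2$. Closed convex sets are weakly closed, and continuous convex functionals are weakly lower semicontinuous. The limit policy is thus feasible, has zero mean, and costs no more than that lower limit. It defines a benchmark with $\|\grave{\bb}^t\|\le\sum_ng_n\ob_n$, so \eqref{eq:finite} gives the first claim. The second follows from the potential property of \eqref{eq:pot}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Only the data in the definition of a movable set are used. Averaging the decisions over the internal randomness of the scheme preserves feasibility and expected linear costs. The scheme can thus be assumed deterministic.

Let $\mathcal{K}$ be the closed convex hull of all SoC vectors that the scheme reaches at frame boundaries, over all finite data sequences. This is a compact subset of $[\mathbf{0},\bS]$. Let $\mathcal{K}(\blam)$ be the set of maximizers of $\blam^\top\bs$ over $\mathcal{K}$, and set $\Lambda_0:=(1/\epsilon-1)H$. Fix $\bd=\bd_j$ with $j\in\mathcal{J}_{\mathcal{M}}$. Steps 1--3 show that
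\begin{equation}\label{eq:face}
\blam^\top\bd=0\ \Rightarrow\ \mathcal{K}(\blam)\text{ contains some }\bs\text{ and }\bs+\Lambda_0\bd .
\end{equation}

\textbf{Step 1: Confinement to a line.} Choose $N-1$ independent rows $\mathcal{I}\subseteq\mathcal{M}$ that vanish on $\bd$. Then $\blam=\sum_{i\in\mathcal{I}}\mu_i\ba_i$. Assume for now that all $\mu_i\ne0$.

For $\sigma=\pm1$, define the data $\xi_\sigma$ as follows. Row $i\in\mathcal{I}$ has the interval $\signum(\mu_i)[0,1]$. Every other movable row has an interval containing $\sigma\ba_i^\top\bd$. The cost is $-\sigma\sum_ng_n\signum(d_n)b_n$. The trade $\sigma\bd$ is feasible and costs $-\|\bd\|$. Every feasible $\bb$ satisfies
\begin{equation*}
\blam^\top\bb=\sum_{i\in\mathcal{I}}|\mu_i|\,|\ba_i^\top\bb|\ge0 .
\end{equation*}
Let $\ba^\top$ be a row of $\bA$, or its negative, with $\ba^\top\bd=1$. This row and the rows in $\mathcal{I}$ form a basis. So there is a constant $\Gamma$ such that every feasible $\bb$ obeys
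\begin{equation}\label{eq:offline}
|\ba^\top\bb|\le1,\qquad\|\bb-(\ba^\top\bb)\bd\|\le\Gamma\,\blam^\top\bb .
\end{equation}

Given $\gamma>0$, choose a prefix of whole frames after which $\blam^\top\bs$ is within $\gamma$ of its maximum over $\mathcal{K}$. In the $l$-th subsequent frame, repeat $\xi_{\sigma_l}$ for all $H$ slots, where the $\sigma_l$ are independent fair signs. Along every continuation, $\blam^\top\bs^t$ is nondecreasing and gains at most $\gamma$. By \eqref{eq:offline}, the total movement off the direction $\bd$ is at most $\Gamma\gamma$.

\textbf{Step 2: Length of the line.} Let $a_l$ be the value of $\ba^\top\bs$ at the start of frame $l$. Let $\Lambda$ be the diameter of the set of these values over all $l$ and all continuations. Subtract a constant so that $|a_l|\le\Lambda/2$, and put $h_l:=\sigma_l(a_{l+1}-a_l)\le H$.

The scheme pays $-\|\bd\|h_l$ in frame $l$, up to errors that total at most $\Gamma\gamma$. Idling during the prefix and then playing $\sigma_l\bd$ is a benchmark. Hence \eqref{eq:eff} implies that the upper limit of the averages of $\E[H-h_l]$ is at most $\epsilon H$.

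On the other hand, expanding $a_{l+1}=a_l+\sigma_lh_l$ gives
\begin{align*}
a_{l+1}^2-a_l^2&=2H\sigma_la_l+H^2\\
&\quad-(H-h_l)\big(H+\sigma_l(a_l+a_{l+1})\big)\\
&\ge2H\sigma_la_l+H^2-(H-h_l)(H+\Lambda).
\end{align*}
Causality gives $\E[\sigma_la_l]=0$. Taking expectations and averaging over $l$ yields $H^2\le\epsilon H(H+\Lambda)$, that is, $\Lambda\ge\Lambda_0$.

\textbf{Step 3: Limits.} By Steps 1 and 2, the set $\mathcal{K}$ has two points that are $\gamma$-optimal for $\blam$ and whose difference is within $2\Gamma\gamma$ of $\Lambda\bd$, with $\Lambda\ge\Lambda_0$. Letting $\gamma\to0$, compactness and convexity give \eqref{eq:face} when all $\mu_i\ne0$. Such $\blam$ are dense in the orthogonal complement of $\bd$, and limits of maximizers are maximizers. Thus \eqref{eq:face} holds in general.

\textbf{Step 4: Adding up the trades.} Fix $n$ and consider the trades $j\in\mathcal{J}_{\mathcal{M}}$ with $d_{j,n}\ne0$. No two are parallel, so the vectors $\bd_j/d_{j,n}$ are distinct. Choose $\boldsymbol{\nu}$ for which the numbers $\tau_j:=-\boldsymbol{\nu}^\top\bd_j/d_{j,n}$ are distinct. The function
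\begin{equation*}
\tau\mapsto\max_{\bs\in\mathcal{K}}\,(\boldsymbol{\nu}+\tau\be_n)^\top\bs
\end{equation*}
is convex with slopes in $[0,S_n]$, and the $n$-th entry of any maximizer is a subgradient. Since $\boldsymbol{\nu}+\tau_j\be_n$ is orthogonal to $\bd_j$, property \eqref{eq:face} makes the slope jump by at least $\Lambda_0|d_{j,n}|$ at $\tau_j$. The jumps add up to at most $S_n$, which is \eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:feeders}]
Let bus $1$ be the child of the substation.

\textbf{Claim (a).} All rows of $\bA$ are nonnegative, and the entries of a feasible $\bb$ share one sign. Zeroing entries of $\bb$ moves each $\ba_i^\top\bb$ towards zero. The diagonal matrix with entries $\ob_n$ therefore satisfies the conclusion of Lemma~\ref{le:dec}. It has $Z_n=\ob_n$ and $\kappa=1$. Theorem~\ref{th:upper} applies, and $36\ln6<65$.

\textbf{Claim (b).} Add a storage edge from every bus to the substation. Up to row scaling, the range of $\bA$ is the space of circulations of this graph. Its elementary vectors are the flows around simple closed paths.

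Each such path visits the substation. It does so through the substation line and one storage edge, or through two storage edges. The trades are thus $\ob\be_n$ and $\ob(\be_n-\be_{n'})$ for $n<n'$. Their scale is $\ob$ because no line band is narrower. This gives $J$ and $Z_n$.

Matrix $\bD/\ob$ is a reduced incidence matrix of the complete graph on $N+1$ nodes. Each cycle has at most $N+1$ nonzero entries, all of equal magnitude. Since $w_j\in\{g\ob,2g\ob\}$, it follows that $\kappa\le2(N+1)$. Corollary~\ref{co:law} completes the proof.

\textbf{Claim (c).} Because $\bR\overline{\bb}\le(\beta-\alpha)\mathbf{1}$, every trade attains $\|\bA\bd\|_\infty=1$ on a power row. Hence $\sum_nZ_n/\ob_n\ge J$, and by Corollary~\ref{co:law} it suffices to show $J\ge2^{N/5}$.

Put $\bv:=\bR\bb$. For $n\ne1$, the equation $b_n=0$ says that $v_n$ is a positively weighted average of $\bv$ over the neighbors of $n$. If a system of equations of the forms $b_n=0$ and $v_n=0$ has a one-dimensional solution space, that space is spanned by an elementary trade. Let the feeder have $F$ leaves. Two families of such systems are used.

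For the first family, choose any set $\mathcal{P}$ of leaves. Impose $v_n=0$ on $\mathcal{P}$, and $b_n=0$ outside $\mathcal{P}\cup\{1\}$. By the maximum principle, $v_1$ determines $\bv$. If $v_1>0$, then $\bv$ is positive outside $\mathcal{P}$. Different sets $\mathcal{P}$ thus give different trades, and $J\ge2^F$.

For the second family, note that at most $F-1$ buses have two or more children. So at least $N-3F$ buses other than bus $1$ have exactly one child, which is not a leaf. Among them, choose a set $\mathcal{Q}$ of at least $(N-3F)/2$ buses whose depths have the same parity.

For $\mathcal{P}\subseteq\mathcal{Q}$, call bus $1$ and the children of $\mathcal{P}$ the \emph{heads}. Impose $v_n=0$ on $\mathcal{P}$ and on the leaves. Impose $b_n=0$ at every bus that is neither a head nor a leaf. Removing $\mathcal{P}$ and the substation splits the feeder into components, each topped by a head. By the maximum principle, the value at the head determines $\bv$ on its component. If that value is nonzero, so is $\bv$ at every non-leaf bus of the component.

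For $n\in\mathcal{P}$, the equations $v_n=b_n=0$ make the value at the child of $n$ a fixed negative multiple of the value at its parent. That parent is neither a leaf nor in $\mathcal{P}$. Proceeding downwards, $v_1$ determines a unique solution. If $v_1\ne0$, this solution vanishes exactly on $\mathcal{P}$ and the leaves. Hence $J\ge2^{|\mathcal{Q}|}$.

Finally, $\max\{F,(N-3F)/2\}\ge N/5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:margin}]
As in the proof of Theorem~\ref{th:lower}, the scheme can be assumed deterministic. Let $S:=\mathbf{1}^\top\bS>0$, $\theta:=\mathbf{1}^\top\bb$, and $\Theta:=\mathbf{1}^\top\bs\in[0,S]$. Index the end units by $i=1,\ldots,m$.

Storage lowers the voltage at the middle bus of lateral $i$ by $\theta+b_i$, and at its end bus by $\theta+2b_i$. No voltage changes by more than $2m+3$. The only effective grid constraints are therefore
\begin{equation}\label{eq:pattern}
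\theta+h_ib_i\le\eta,\qquad i=1,\ldots,m,
\end{equation}
where the loads select the pattern $\mathbf{h}\in\{1,2\}^m$.

The numbers $\zeta(\mathbf{h}):=\sum_i2^{-i}/h_i$ run from $(1-2^{-m})/2$ to $1-2^{-m}$ in steps of $2^{-m-1}$. They come within $2^{-m}$ of every point of $[1/2,1]$.

Build the load sequence in epochs. At the start of an epoch, choose $\mathbf{h}$ with
\begin{equation*}
\big|\zeta(\mathbf{h})-\big(1-\tfrac{\Theta}{2S}\big)\big|\le2^{-m}.
\end{equation*}
Keep this pattern until $\Theta$ first differs from its starting value by at least $\delta$. Because the scheme is deterministic, this defines a fixed sequence.

Consider the bounded function
\begin{equation*}
V(\bs):=\frac{\Theta^2}{4S}-\Theta-\sum_{i=1}^m2^{-i}s_i .
\end{equation*}
By \eqref{eq:pattern}, every slot satisfies $-\sum_i2^{-i}b_i\ge\zeta(\mathbf{h})\theta-\eta$. Take a completed epoch of length $T'$ in which $\Theta$ changes by $\Delta$. Over this epoch, $V$ increases by at least
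\begin{equation*}
\frac{\Delta^2}{4S}-2^{-m}|\Delta|-\eta T'\ge\frac{\delta|\Delta|}{8S}-\eta T' .
\end{equation*}
The inequality uses $|\Delta|\ge\delta$ and $2^{-m}\le\delta/(8S)$, the latter from \eqref{eq:margin}.

Sum over the epochs completed within $T$ slots. Since $V$ is bounded and $8S\eta\le\delta^3$, it follows that
\begin{equation}\label{eq:epochs}
\sum|\Delta|\le\delta^2T+O(1).
\end{equation}
In the last slot of an epoch, $|\theta|\le\delta+|\Delta|$. In every other slot, $|\theta|\le2\delta$. The revenue of the scheme is thus at most $(2\delta+\delta^2)T+O(1)\le3\delta T+O(1)$.

By \eqref{eq:epochs}, the pattern changes at most $\delta T+O(1)$ times. The controller with foresight starts with the hub empty and the end units full. If slots $2l$ and $2l+1$ have different patterns, it idles in both. Otherwise, it first sets $b_i=-1/h_i$ and charges the hub by $1+\sum_i1/h_i$, so that $\theta=1$. In the second slot, it reverses this trade.

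Both actions satisfy \eqref{eq:pattern}, and together they earn $2$ and restore the SoC. The controller needs capacity $1$ at each end bus and $m+1$ at the hub. It earns at least $(1-2\delta)T-O(1)$.
\end{IEEEproof}

\end{document}
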